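# On the Cost of Removing One Layer from Excitatory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A multilayer network is called excitatory if its weights are nonnegative and its output functions are nondecreasing. We prove that these networks form a strict hierarchy in the number of layers, even with a fixed number of inputs. For every $k\ge3$, some function of two variables is realized by a $(k+1)$-layer excitatory network of width four, but by no $k$-layer excitatory network of any size. With three variables and width nine, the size needed by $k$-layer excitatory networks for error $\epsilon$ can be made to exceed any prescribed nonincreasing function of $\epsilon$. The lower bounds allow weights of any magnitude and a different output function in every unit. The deeper networks use specially constructed sigmoid functions; for approximate realization, any one sigmoid function from a residual set suffices. For an arbitrary sigmoid function with limits 0 and 1, including the logistic function, we obtain a gap exponential in a power of the number of inputs by extending an argument of Yao and Håstad–Goldmann.*

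**Keywords**—Neural network, Hidden layer, Sigmoid function, Excitatory connection, Monotone network, Realization, Depth hierarchy.

## 1. INTRODUCTION

Funahashi (1989), Cybenko (1989) and Hornik, Stinchcombe, and White (1989) showed that one hidden layer of sigmoid units approximates any continuous mapping on a compact set. Funahashi admitted every nonconstant, bounded, increasing continuous output function, and every number $k\ge3$ of layers. He noted that his general construction uses the additional layers only trivially. In his Remark 2 he asked whether they can lower the number of units needed to realize a given mapping within error $\epsilon$.

Gains from depth are now known for restricted classes of output functions. Eldan and Shamir (2016) separated two hidden layers from one as the input dimension grows. Telgarsky (2016) separated widely different depths for piecewise polynomial units. Safran (2026) separated all adjacent depths for rectified linear units, again in growing dimension.

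For the whole class of sigmoid functions there is an obstacle, which is visible in Funahashi's own four-layer construction. By the theorem of Kolmogorov (1957), four layers and a bounded number of suitably chosen sigmoid units approximate every continuous function on a cube (see also Maiorov & Pinkus, 1999). Hence, from four layers on, no lower bound that holds for all sigmoid functions can grow as $\epsilon\to0$. This construction, however, needs negative weights on a few connections to the output unit.

Networks without negative weights are used when a model must be guaranteed to be monotone (Sill, 1998; Daniels & Velikova, 2010; Krasnov, Bertalanič, & Fortuna, 2026). Mikulincer and Reichman (2022) proved that three hidden layers approximate every continuous monotone function on a cube. For these networks too, the value of further layers is therefore a question of cost. Yao (1989) and Håstad and Goldmann (1991) proved depth hierarchies for threshold units on Boolean cubes of growing dimension. Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff (2025) gave depth lower bounds for sign-constrained rectified linear networks. These results concern particular units, and general increasing real-valued units can be exponentially more powerful than Boolean ones (Rosenbloom, 1997).

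In this paper we answer Funahashi's question for networks without negative weights, at every depth and against all increasing output functions. Two inputs suffice for an infinite gap in exact realization. Three inputs suffice for an arbitrarily large gap in approximate realization. Both numbers of inputs are the least possible. To our knowledge, no such hierarchy for arbitrary increasing output functions has been published.

The proof constructs a finite set on most parts of which each unit of the first layer reduces to a function of one coordinate. Repeating the construction disables one layer after another. A narrow network with one more layer can still identify the part containing its input and compute correctly there.

## 2. EXCITATORY MULTILAYER NETWORKS

Throughout, "increasing" means nondecreasing, and $I=[0,1]$. A *sigmoid function* is a nonconstant, bounded, increasing continuous function on $\mathbf R$.

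A *$k$-layer network* has an input layer, $k-2$ hidden layers and one output unit. Each hidden or output unit receives the values $z_i$ of the preceding layer and emits

$$y=\phi\Big(\sum_i w_iz_i-\theta\Big).$$

The *output function* $\phi:\mathbf R\to\mathbf R$ is any increasing function. Unless stated otherwise, it may differ from unit to unit and may be unbounded or discontinuous. Linear, threshold, rectified linear and sigmoid units are all included.

The *width* is the largest number of units in a hidden layer. The network is *excitatory* if all weights $w_i$ are nonnegative. Thresholds and magnitudes of weights are unrestricted. We use the same letter for a network and its input–output function.

## 3. THE HIERARCHY OF EXCITATORY NETWORKS

We first treat exact realization.

**Theorem 1.**

Let $k\ge3$. There is a function $f$ on $I^2$ with the following properties.

(a) It is realized exactly by a $(k+1)$-layer excitatory network of width 4, with sigmoid hidden units and a linear output unit.

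(b) For every $N$ there is $\epsilon_N>0$ such that every $k$-layer excitatory network $g$ of width at most $N$ satisfies $\sup_{I^2}|f-g|\ge\epsilon_N$.

In particular, no $k$-layer excitatory network realizes $f$ exactly.

With three inputs, the gap is unbounded even at a fixed error.

**Theorem 2.**

Let $k\ge3$. Let $\mathcal F_k$ be the set of functions $I^3\to I$ realized exactly by $(k+1)$-layer excitatory networks of width at most 9 whose hidden and output units all have sigmoid output functions.

(a) For every $N$ and $\eta>0$, there are $f\in\mathcal F_k$ and a finite set $P\subset I^3$, on which $f$ takes only the values 0 and 1, such that every $k$-layer excitatory network $g$ of width at most $N$ satisfies

$$\frac1{|P|}\sum_{p\in P}|f(p)-g(p)|\ge\frac12-\eta .$$

(b) For every nonincreasing $\Lambda:(0,1)\to\mathbf N$, there are $f\in\mathcal F_k$ and a discrete probability measure $\mu$ on $I^3$ with the following property. For $0<\epsilon<1/8$, every $k$-layer excitatory network $g$ with $\int|f-g|\,d\mu\le\epsilon$ has width greater than $\Lambda(\epsilon)$. In particular, this holds whenever $\sup_{I^3}|f-g|\le\epsilon$.

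The constant $1/2$ has error $1/2$ in (a), so the shallower network gains almost nothing by reading its input. Both theorems extend to more inputs by adding unused variables.

The sigmoid functions in these theorems are constructed together with $f$. For approximate realization, they can all be replaced by one typical sigmoid function given in advance. Let $\mathcal S$ be the complete metric space of sigmoid functions with limits 0 and 1, under the uniform metric.

**Corollary 1.**

There is a dense $G_\delta$ set $\mathcal S_0\subset\mathcal S$ such that the following holds for all $\phi\in\mathcal S_0$, $k\ge3$ and $f\in\mathcal F_k$. The function $f$ is a uniform limit of functions $ag+b$, where $a>0$, $b\in\mathbf R$, and $g$ is a $(k+1)$-layer excitatory network of width at most 9 whose output functions all equal $\phi$.

Thus, for such $\phi$ and the function $f$ of Theorem 2(b), width 9 suffices at every accuracy with $k+1$ layers, while $k$ excitatory layers require width greater than $\Lambda(\epsilon)$.

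The hierarchy also applies to networks with weights of both signs, if their accuracy must be certified by interval arithmetic as in Baader, Mirman, and Vechev (2020). Given a box of inputs, interval arithmetic assigns to each unit the bounds

$$y^{+}=\phi\Big(\sum_{w_i>0}w_iz_i^{+}+\sum_{w_i<0}w_iz_i^{-}-\theta\Big),\qquad
y^{-}=\phi\Big(\sum_{w_i>0}w_iz_i^{-}+\sum_{w_i<0}w_iz_i^{+}-\theta\Big),$$

starting from the endpoints of the input intervals. For an excitatory network these bounds are exact.

**Corollary 2.**

Let $k,\Lambda,f,\epsilon$ be as in Theorem 2(b). Suppose that a $k$-layer network with weights of arbitrary sign gives, on every box in $I^3$, an upper bound within $\epsilon$ of the maximum of $f$ on that box. Then its width exceeds $\Lambda(\epsilon)/2$.

If the number of inputs may grow, every $\phi\in\mathcal S$ gives a hierarchy.

**Theorem 3.**

Let $k\ge3$ and $0<\eta\le1/3$. There is $c=c(k,\eta)>0$ such that the following holds for all sufficiently large $m$, with $n=m^{2k-2}$. For every $\phi\in\mathcal S$, there are a probability measure $\mu$ on $\{0,1\}^n$ and a $(k+1)$-layer excitatory network $f$, with $n$ inputs and fewer than $n$ other units, all with output function $\phi$, such that

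$$\int|f-g|\,d\mu\ge\frac12-\eta$$

for every $k$-layer excitatory network $g$ of width at most $\exp\big(c\,n^{1/(2k-2)}\big)$, whatever its output functions.

**Remark 1.**

The numbers of inputs in Theorems 1 and 2 cannot be lowered. With one input, a single unit realizes any increasing function on $I$. With two inputs, every continuous increasing function $I^2\to I$ is approximated within $\epsilon$ by a four-layer excitatory network with $O(1/\epsilon)$ units (see the Appendix).

**Remark 2.**

For $k\ge4$, the sign condition on $g$ in Theorem 2 cannot be dropped. Kolmogorov's theorem writes any continuous function on $I^3$ as $\sum_{j=1}^{7}\chi_j\big(\sum_{i=1}^3\psi_{ij}(x_i)\big)$, with all functions continuous and the $\psi_{ij}$ increasing. Approximate each $\chi_j$, on the range of its argument, by a piecewise linear function, which is a difference of two sigmoid functions there. This gives four-layer networks of arbitrary accuracy with 35 hidden units and only seven negative weights.

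## 4. PRELIMINARY 1 (SCHEMES AND PATTERNS)

It is convenient to follow the sums entering the units. Let $X\subset\mathbf R^n$. A *monotone sum* of a list $(v_1,\dots,v_r)$ of functions on $X$ is a function $\sum_i\psi_i\circ v_i$, where the $\psi_i:\mathbf R\to\mathbf R$ are increasing. Additive constants can be absorbed in the $\psi_i$. An increasing function on a finite subset of $\mathbf R$ always extends to an increasing function on $\mathbf R$.

Put $U_0=(x_1,\dots,x_n)$. A *scheme* of depth $d$ and width $N$ on $X$ is a sequence of lists $U_1,\dots,U_d$, each with at most $N$ members, such that every member of $U_t$ is a monotone sum of $U_{t-1}$. Such schemes are also known as monotone Kolmogorov–Arnold networks.

A scheme is *narrow* if $U_1,\dots,U_{d-1}$ have $n$ members each and $U_d$ has one member, called its output. A narrow scheme of depth $d$ gives a $(d+2)$-layer excitatory network of width at most $n^2$ with a linear output unit. The $t$-th hidden layer has one unit for each term $\psi\circ v$ occurring in $U_t$, and all weights are 0 or 1.

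A function is *simple on $X$* if it agrees on $X$ with an increasing function of a single coordinate. Collecting terms gives the following fact.

> (S) A monotone sum of functions that are simple on $X$ agrees on $X$ with a monotone sum of the coordinates.

A *pattern* is a finite subset of $\mathbf R^n$ whose distinct points differ in every coordinate. A function $u$ is simple on a pattern if and only if, for some $i$, the inequality $x_i(p)<x_i(p')$ implies $u(p)\le u(p')$.

A *copy* of a pattern is its image under a bijection that preserves the strict order in each coordinate. Such a bijection carries simple functions to simple functions. It also carries schemes to schemes of the same depth and width, because the change of coordinates is absorbed in $U_1$.

From here to the end of Section 7, $n$ is 2 or 3. Given $q\ge1$, consider the pattern consisting of the points

$$(h,-h)\quad(n=2),\qquad(h,-h,h)\quad(n=3),\qquad h=1,\dots,2q+1 .$$

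Give the $h$-th point the *label* $\ell=1$ if $h$ is odd, and $\ell=0$ if $h$ is even. A copy of this labelled pattern is called an *atom*.

**Lemma 1.**

On an atom $A$, the label $\ell$ is a monotone sum of the coordinates. If $g$ is simple on $A$, then for all $a>0$ and $b\in\mathbf R$,

$$\frac1{|A|}\sum_{p\in A}|a\ell(p)+b-g(p)|\ge\frac{aq}{2q+1}.$$

*Proof.* We have $\ell=(\ell+h)+(-h)$. The first term is increasing in $x_1$ and the second in $x_2$.

A simple function is monotone in $h$. If it is increasing, use the pairs $(1,2),(3,4),\dots,(2q-1,2q)$. Otherwise use $(2,3),(4,5),\dots,(2q,2q+1)$. On each of these $q$ disjoint pairs, $a\ell+b$ changes by $a$ and $g$ does not change in the same direction. The two errors therefore add up to at least $a$. q.e.d.

## 5. PRELIMINARY 2 (DISABLING ONE LAYER)

Fix integers $B\ge2$ and $R\ge1$. Divide $I$ into $B$ equal closed intervals, called its *children*, and continue in the same way. This gives $B^t$ intervals of level $t$. A *random interval* is obtained by choosing $t$ uniformly from $\{0,\dots,R-1\}$ and then choosing an interval of level $t$ uniformly.

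For an increasing function $\psi$ and an interval $J=[a,b]$, put $V(J)=\psi(b)-\psi(a)$. Let $v(J)$ be the least value of $V$ on a child of $J$.

**Lemma 2.**

For every increasing $\psi$ and every real $y$, a random interval $J$ satisfies

$$\Pr\,[\,v(J)<y\le V(J)\,]\le B/R .$$

*Proof.* Let $J_0=I$, and let $J_{t+1}$ be a uniformly chosen child of $J_t$. The sequence $V(J_t)$ is nonincreasing, so the events $E_t=\{V(J_{t+1})<y\le V(J_t)\}$ are disjoint. Given $J_t$ with $v(J_t)<y\le V(J_t)$, the event $E_t$ has probability at least $1/B$. Hence

$$\sum_{t=0}^{R-1}\Pr\,[\,v(J_t)<y\le V(J_t)\,]\le B\sum_{t=0}^{R-1}\Pr[E_t]\le B .$$

Dividing by $R$ gives the assertion. q.e.d.

For an integer $K\ge2$, define a set of $K^2$ lattice points by

$$C_K=\{(c_1,c_2)\}\quad(n=2),\qquad C_K=\{(c_1,c_2,-c_1-c_2)\}\quad(n=3),$$

where $c_1,c_2\in\{0,\dots,K-1\}$. The next lemma is the main step of the lower bound.

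**Lemma 3.**

Let $P$ be a pattern, $N\ge1$ and $\eta>0$. There are $K$ and copies $Q_c\subset c+(0,1)^n$ of $P$, for $c\in C_K$, whose union is a pattern and which have the following property. Any $N$ monotone sums of the coordinates are simultaneously simple on $Q_c$ for all but at most $\eta K^2$ indices $c$.

*Proof.* Put $B=3|P|$ and fix $R\ge12BN/\eta$. For $c\in C_K$ and $1\le i\le n$, choose independent random intervals $J_{c,i}$.

Construct $Q_c$ as follows. If a point of $P$ has rank $r$ in the $i$-th coordinate, place its new $i$-th coordinate in the interior of the $3r$-th child of the translated interval $c_i+J_{c,i}$. The positions can be chosen so that the union of all the $Q_c$ is a pattern.

Fix $u=\sum_i\psi_i(x_i)$ with the $\psi_i$ increasing. For a given $c$, let $V_i$ and $v_i$ be the values of $V$ and $v$ for $\psi_i$ on $c_i+J_{c,i}$. Call $c$ *bad* for $u$ if

$$v_i<V_{i'}\le V_i\qquad\text{for some }i\ne i'. \tag{1}$$

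Suppose that $c$ is not bad, and choose $i$ with $V_i$ largest. Then $V_{i'}\le v_i$ for all $i'\ne i$. If $p,p'\in Q_c$ and $x_i(p)<x_i(p')$, at least two whole children lie between these two coordinates. Therefore

$$u(p')-u(p)\ge2v_i-\sum_{i'\ne i}V_{i'}\ge0,$$

and $u$ is simple on $Q_c$.

For each ordered pair $(i,i')$, condition on $J_{c,i'}$ and apply Lemma 2 with $y=V_{i'}$. This shows that $c$ is bad for $u$ with probability at most $6B/R\le\eta/(2N)$. These events are independent for different $c$. By Hoeffding's inequality (Hoeffding, 1963), the average of $M$ independent indicators exceeds its mean by $\lambda$ with probability at most $e^{-2\lambda^2M}$. Thus

$$\Pr\,[\text{more than }\eta K^2/N\text{ indices are bad for }u]\le\exp\big(-\eta^2K^2/(2N^2)\big). \tag{2}$$

It remains to treat all $u$ at once. Consider the increments of the $\psi_i$ over the intervals $a+J$, where $a$ is an integer with $-2K<a<K$ and $J$ has level at most $R$. There are at most $T=18KB^R$ such increments. For every choice of the $J_{c,i}$, condition (1) depends on $u$ only through the order relations among these numbers, including ties. There are at most $T^T=\exp(O(K\log K))$ such orderings, since $B$ and $R$ do not depend on $K$.

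Apply (2) to one representative $u$ of each ordering that occurs. For large $K$, the sum of the resulting probabilities is less than 1. Hence the intervals can be chosen so that every $u$ has at most $\eta K^2/N$ bad indices. Any $N$ functions then have at most $\eta K^2$ bad indices in total. q.e.d.

The sums entering the first hidden layer of a network are linear. They can be disabled by an arrangement that will cost the deeper network no layer.

**Lemma 4.**

Let $P$ be a pattern and $R\ge2$. There are copies $Q_1,\dots,Q_R$ of $P$ such that every linear form with nonnegative coefficients is simple on all but at most three of them. This remains true if each copy is translated and multiplied by a positive scalar.

*Proof.* Let $m=|P|$ and $\lambda=4m^2$. To obtain $Q_r$, replace the $i$-th coordinate of each point by $\lambda^{ir}$ times its rank in that coordinate. On $Q_r$, the form $\sum a_ix_i$ is a combination of the ranks with coefficients $a_i\lambda^{ir}$.

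If $a_i,a_{i'}>0$ and $i\ne i'$, the ratio of these two coefficients lies in $(1/(2m),2m)$ for at most one $r$. Hence, except for at most three $r$, the largest coefficient is at least $2m$ times each of the others. Distinct ranks differ by at least 1 and by less than $m$. The form is therefore increasing in the coordinate with the largest coefficient. The last assertion follows from linearity. q.e.d.

## 6. PRELIMINARY 3 (RUNNING MANY SCHEMES IN ONE)

For the upper bound, we store the index of a copy in the leading part of each signal and the computation on that copy in a small perturbation. With three signals, the index can be carried with both signs and finally cancelled. Related encodings are used for monotone real circuits by Rosenbloom (1997) and Hrubeš and Pudlák (2018).

Put

$$\mathbf s=(1,1),\quad\sigma_*=1\quad(n=2),\qquad\mathbf s=(1,-1,1),\quad\sigma_*=0\quad(n=3).$$

**Lemma 5.**

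Let $b_1<b_2<\cdots$ be a bounded sequence, finite or infinite, with at least two terms. For each $j$, let $F_j$ be the output of a narrow scheme of depth $d\ge1$ on a finite set $Q_j\subset\mathbf R^n$. Then there are numbers $\tau_j^*>0$ with the following property. Whenever $0<\tau_j\le\tau_j^*$, some narrow scheme of depth $d$ on $\mathbf R^n$, using only sigmoid functions, has an output $F$ satisfying

$$F(b_j\mathbf s+\tau_jp)=\sigma_*b_j+\tau_jF_j(p)\qquad\text{for all }j\text{ and }p\in Q_j. \tag{3}$$

*Proof.* Let $M_j\ge1$ bound the absolute values on $Q_j$ of the coordinates, of all members of the $j$-th scheme, and of all terms $\psi\circ v$ in it. Let $\Delta_j$ be the distance from $b_j$ to the nearest other term of the sequence. Put $\tau_j^*=\Delta_j/(8M_j)$.

We construct the lists in order. For $t<d$, if $(u_1^j,\dots,u_n^j)$ is the $t$-th list of the $j$-th scheme, the new $t$-th list will satisfy

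$$u_i(b_j\mathbf s+\tau_jp)=s_ib_j+\tau_ju_i^j(p). \tag{4}$$

This holds for $t=0$. Assume it for $t$, and fix a position in the next list. Write the member in that position of the $j$-th scheme as $\sum_i\psi_i^j\circ u_i^j$.

Let $\sigma$ be the coefficient of $b_j$ required for this position by (4), or by (3) if $t+1=d$. Choose $\kappa_i\ge1/2$ with $\sum_i\kappa_is_i=\sigma$. For $n=2$ we have $\sigma=1$ and take $(1/2,1/2)$. For $n=3$ we take $(1,2-\sigma,1)$, where $\sigma\in\{-1,0,1\}$. Define

$$\Psi_i(s_ib_j+\tau_jy)=\kappa_is_ib_j+\tau_j\psi_i^j(y)\qquad\big(y\in u_i^j(Q_j)\big).$$

For fixed $j$ this is an increasing assignment. For $j\ne j'$, every term containing $\tau_j$ or $\tau_{j'}$ has absolute value at most $|b_j-b_{j'}|/8$. So both the arguments and the values belonging to $j$ and $j'$ are strictly ordered in the same way as $s_ib_j$ and $s_ib_{j'}$. Hence $\Psi_i$ is well defined, increasing, bounded and nonconstant.

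If the sequence is infinite, it has a limit $b$, and $\Delta_j\to0$. The arguments then accumulate only at $s_ib$, where the values tend to $\kappa_is_ib$. Assign this value at $s_ib$.

In either case, $\Psi_i$ is now continuous on a compact set. Extend it linearly over the bounded complementary intervals and by constants over the unbounded ones. This gives a sigmoid function, and $\sum_i\Psi_i\circ u_i$ has the required values. q.e.d.

By decreasing the $\tau_j$, we may always assume that the sets $b_j\mathbf s+\tau_jQ_j$ are disjoint. For a finite sequence we may use one common value $\tau$.

## 7. PROOF OF THEOREMS 1 AND 2

We first combine the lemmas on a finite set.

**Proposition.**

Let $n\in\{2,3\}$, $k\ge3$, $N\ge1$, $q\ge1$ and $\eta>0$. There are a finite disjoint union $P\subset\mathbf R^n$ of atoms of size $2q+1$, and a narrow scheme of depth $k-1$ on $P$ with output $F$, such that:

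(i) $F-\ell$ is constant on each atom, and $F=\ell$ on $P$ if $n=3$;

(ii) every $k$-layer excitatory network of width at most $N$ is simple on all but at most a fraction $\eta$ of the atoms.

*Proof.* Put $\eta'=\eta/(k-1)$. Let $P_0$ be one atom. Let $P_{d+1}$ be the union of the copies of $P_d$ given by Lemma 3 with parameters $N$ and $\eta'$. Atoms and labels are inherited by copies.

*Step 1.* We show that, for every scheme of depth $d$ and width $N$ on $P_d$, the members of $U_d$ are simultaneously simple on all but at most a fraction $d\eta'$ of the atoms.

This is clear for $d=0$. Consider a scheme of depth $d+1$ on $P_{d+1}$. By Lemma 3, the members of $U_1$ are simple on all but at most a fraction $\eta'$ of the copies of $P_d$. If $d=0$, this is the assertion.

If $d\ge1$, then (S) shows that $U_2,\dots,U_{d+1}$ form a scheme of depth $d$ on each remaining copy. Apply the induction hypothesis there. All copies contain equally many atoms, so the exceptional fraction is at most $\eta'+d\eta'$.

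*Step 2.* We show that $P_d$ carries a narrow scheme of depth $d+1$ whose output satisfies (i).

For $d=0$ this is Lemma 1. Assume it for $d$, and let $F_c$ be the resulting output on the copy $Q_c\subset P_{d+1}$.

The numbers $b(c)=Kc_1+c_2$, for $c\in C_K$, are distinct. On $Q_c$ we have $c_i=\lfloor x_i\rfloor$, so $b(c)$, regarded as a function on $P_{d+1}$, is a monotone sum of the coordinates. If $n=3$, so is

$$-b(c)=K(c_2+c_3)+(c_1+c_3).$$

Hence, for $\tau>0$, the $n$ functions $s_ib(c)+\tau x_i$ form an admissible first list. This list maps $p\in Q_c$ to $b(c)\mathbf s+\tau p$.

Take $\tau$ small, and follow this list by the scheme of depth $d+1$ that Lemma 5 provides for the functions $F_c$ and the numbers $b(c)$. Divide the output by $\tau$. We obtain a narrow scheme of depth $d+2$ whose output on $Q_c$ is $F_c+\sigma_*b(c)/\tau$. It satisfies (i).

*Step 3.* Apply Lemma 4 to $P_{k-2}$ with $R\ge\max(2,3N/\eta')$. By Step 2, each $Q_r$ carries a narrow scheme of depth $k-1$ satisfying (i). Apply Lemma 5 with $b_r=r$ and a common small $\tau$, and put

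$$P=\bigcup_{r=1}^R\,(r\mathbf s+\tau Q_r).$$

Dividing the output by $\tau$ gives (i).

Now take a $k$-layer excitatory network of width at most $N$. The weighted sums entering its first hidden layer are at most $N$ linear forms with nonnegative coefficients. By Lemma 4, they are simultaneously simple on all but at most a fraction $\eta'$ of the $R$ pieces.

Each remaining piece is a copy of $P_{k-2}$. By (S), the weighted sums entering the next $k-2$ layers, the last of which is the output unit, form a scheme of depth $k-2$ and width $N$ on it. By Step 1, the sum entering the output unit is simple on all but at most a fraction $(k-2)\eta'$ of the atoms of that piece. An increasing function of a simple function is simple, so (ii) follows. q.e.d.

### A construction common to both theorems

Given widths $N_1,N_2,\dots$ and values of $q$ and $\eta$, let $(P^j,F_j)$ be supplied by the Proposition for width $N_j$. Apply Lemma 5 with $b_j=-2^{-j-1}$. Choose $\tau_j$ strictly decreasing to 0 and so small that the maps

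$$\iota_j(p)=(\tfrac12,\dots,\tfrac12)+b_j\mathbf s+\tau_jp$$

send the $P^j$ to disjoint subsets of $I^n$.

After a shift of the inputs, we obtain a $(k+1)$-layer excitatory network $F$ of width $n^2$, with sigmoid hidden units and a linear output unit, such that

$$F(\iota_j(p))=\sigma_*b_j+\tau_jF_j(p)\qquad(p\in P^j). \tag{5}$$

If $g$ is a $k$-layer excitatory network, so is $g\circ\iota_j$, with the same width.

### Proof of Theorem 1

Take $n=2$, $N_j=j$, $q=1$, $\eta=1/2$ and $f=F$. Then (a) holds.

Let $g$ be a $k$-layer excitatory network of width at most $N$. By (ii), $g\circ\iota_N$ is simple on some atom of $P^N$. By (i) and (5), $f\circ\iota_N$ equals $\tau_N\ell$ plus a constant on that atom. Lemma 1 gives (b) with $\epsilon_N=\tau_N/3$. q.e.d.

### Proof of Theorem 2

Take $n=3$. We may assume $\eta<1/2$. Choose $q$ with $q/(2q+1)\ge(1-\eta)/2$.

Define $\chi$ to be 0 on $(-\infty,0]$, $2^{1-j}$ at $\tau_j$, linear between consecutive $\tau_j$, and 1 on $[\tau_1,\infty)$. This is a sigmoid function. Using it in the output unit gives $f=\chi\circ F\in\mathcal F_k$. By (i) and (5),

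$$f\circ\iota_j=2^{1-j}\ell\qquad\text{on }P^j .$$

Let $\mu_j$ be the uniform probability measure on $\iota_j(P^j)$. By (ii) and Lemma 1, every $k$-layer excitatory network $g$ of width at most $N_j$ satisfies

$$\int|f-g|\,d\mu_j\ge2^{1-j}(1-\eta)\frac q{2q+1}\ge2^{1-j}\Big(\frac12-\eta\Big). \tag{6}$$

Taking $N_1=N$ and $j=1$ proves (a).

For (b), take $\eta=1/4$, $N_j=\Lambda(4^{-j}/8)$ and $\mu=\sum_j2^{-j}\mu_j$. By (6), width at most $N_j$ forces $\int|f-g|\,d\mu\ge4^{-j}/2$. Given $0<\epsilon<1/8$, choose $j\ge1$ with $4^{-j}/8\le\epsilon<4^{-j}/2$. A network with error at most $\epsilon$ then has width greater than $N_j\ge\Lambda(\epsilon)$. q.e.d.

### Proof of Corollary 1

The idea of one sigmoid function containing copies of many functions is taken from Maiorov and Pinkus (1999).

Consider the countably many triples $(L,\psi,\delta)$ in which $L$ is a positive integer, $\delta>0$ is rational, and $\psi$ is a nonconstant, continuous, increasing, piecewise linear function on $[-L,L]$ with finitely many vertices, all rational. For each triple, take the set of $\phi\in\mathcal S$ such that

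$$\max_{|y|\le L}|a\phi(a'y+b')+b-\psi(y)|<\delta$$

for some $a,a'>0$ and real $b,b'$.

This set is open. To see that it is dense, choose an interval on which a given $\phi$ increases by a small positive amount. Replace $\phi$ there by an affine copy of $\psi$ with the same endpoint values. By Baire's theorem, the intersection $\mathcal S_0$ of these sets is a dense $G_\delta$.

For $\phi\in\mathcal S_0$, every sigmoid function is, on every compact interval, a uniform limit of functions $a\phi(a'y+b')+b$ with $a,a'>0$. Make this replacement in each unit of the network realizing $f$, on an interval containing the range of the unit's argument in its interior. By uniform continuity and induction on the layers, the outputs converge uniformly to $f$.

The constants are absorbed in the weights and thresholds, except for $a$ and $b$ at the output unit. All weights remain nonnegative. q.e.d.

### Proof of Corollary 2

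Apply interval arithmetic to the boxes $\prod_i[0,x_i]$. The quantities $y^+$ and $-y^-$ are computed from the $z_i^+$ and $-z_i^-$ with the nonnegative weights $|w_i|$. The output functions used are $\phi(y)$ and $-\phi(-y)$, which are both increasing.

Hence the final upper bound, as a function of $\mathbf x$, is a $k$-layer excitatory network of at most twice the original width. Since $f$ is increasing, its maximum on the box is $f(\mathbf x)$. Theorem 2(b) now applies. q.e.d.

## 8. THE FORMULAS OF YAO AND HÅSTAD–GOLDMANN

Yao (1989) showed that certain AND/OR formulas require exponentially large monotone threshold circuits of smaller depth. Håstad and Goldmann (1991) reduced the difference in depth to one. The formulas, the distributions and the amplification below follow their method. Our addition is Step 2 of Section 9, which treats real-valued units at no extra cost by using the nesting of their level sets.

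Suppose that a monotone Boolean formula is given, with a distribution $\mu^1$ on inputs of value 1 and a distribution $\mu^0$ on inputs of value 0. Take $m$ copies of it on disjoint blocks of variables. We use two operations.

- **OR.** Take the disjunction of the copies. For the new $\mu^1$, choose one block uniformly, draw it from $\mu^1$, and set all other variables to 0. For the new $\mu^0$, draw all blocks independently from $\mu^0$.
- **AND.** Take the conjunction of the copies. For the new $\mu^0$, choose one block uniformly, draw it from $\mu^0$, and set all other variables to 1. For the new $\mu^1$, draw all blocks independently from $\mu^1$.

Let $T_0$ be a single variable, with the two point masses as distributions. Obtain $T_t$ from $T_{t-1}$ by OR followed by AND when $t$ is odd, and by AND followed by OR when $t$ is even.

The formula $T_d$ has $m^{2d}$ variables. After adjacent levels of the same kind are merged, it has $d+1$ levels and fewer than $m^{2d}$ gates, for $d\ge1$ and $m\ge2$.

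For a monotone Boolean function $G$ of the variables at any stage of this construction, put

$$\alpha(G)=\mu^1(G=1),\qquad\beta(G)=\mu^0(G=0).$$

After an OR operation, let $G_j$ be the function of the $j$-th block obtained by setting the other blocks to 0. If $G$ vanishes at an input, then every $G_j$ vanishes on the corresponding block. Therefore

$$\alpha(G)=\frac1m\sum_j\alpha(G_j),\qquad\beta(G)\le\prod_j\beta(G_j). \tag{7}$$

After an AND operation, setting the other blocks to 1 gives (7) with $\alpha$ and $\beta$ exchanged.

## 9. PROOF OF THEOREM 3

Put

$$d=k-1,\qquad\tau=\frac{\eta}{5\cdot2^d},\qquad\delta=e^{-\tau m},\qquad N=\lfloor e^{\tau m/2}\rfloor .$$

Take $m$ so large that $N\ge n=m^{2d}$, $1/m\le\tau$ and $2N\delta\le\tau$. Define

$$\gamma_t=5\tau(2^t-1),\qquad\rho_t=\gamma_{t-1}+2\tau .$$

Then $\gamma_t=2\rho_t+\tau<\eta<1/e$ for $1\le t\le d$.

Let $\mathcal G_t$ consist of the indicators of sets $\{u\ge\theta\}$, where $u$ belongs to the list $U_t$ of a scheme of width $N$ on a Boolean cube. These functions are monotone, and $\mathcal G_t$ is closed under fixing some of the variables. We prove two assertions for $1\le t\le d$.

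$(A_t)$ Every $G\in\mathcal G_{t-1}$ on the variables of $T_t$ is of at least one of three types:

1. $\alpha(G)\le\delta$;
2. $\beta(G)\le\delta$;
3. $\alpha(G)\le\rho_t$ and $\beta(G)\le\rho_t$.

$(B_t)$ Every $G\in\mathcal G_t$ on the variables of $T_t$ satisfies $\alpha(G)+\beta(G)\le1+\gamma_t$.

*Step 1.* Assertion $(A_1)$ holds. A member of $\mathcal G_0$ is a constant or a variable. Constants are of type 1 or 2, and a variable has $\alpha=\beta=1/m$.

*Step 2.* We show that $(A_t)$ implies $(B_t)$. Let $G$ be the indicator of $\{u\ge\theta\}$, where $u=\sum_{v\in U_{t-1}}\psi_v\circ v$.

On the finite cube, each $\psi_v\circ v$ is a constant plus a nonnegative combination of indicators of sets $\{v\ge y\}$. Assign one type to each of these indicators by $(A_t)$, and write

$$u=C+S_1+S_2+S_3,$$

where $S_i$ collects the terms of type $i$. Let $W_i$ be the sum of the coefficients in $S_i$.

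For a fixed $v$, the sets $\{v\ge y\}$ are nested. So the union of those of type 1 has $\mu^1$-measure at most $\delta$, however many there are. Hence $\mu^1(S_1\ne0)\le N\delta$. In the same way, $\mu^0(S_2\ne W_2)\le N\delta$.

Put $h=\theta-C-W_2$. Since $S_1\ge0$ and $S_2\le W_2$ everywhere,

$$\alpha(G)+\beta(G)\le2N\delta+\mu^1(S_3\ge h)+\mu^0(S_3<h).$$

If $W_3=0$, the last two terms add up to 1. Otherwise, we have

$$\int S_3\,d\mu^1\le\rho_tW_3,\qquad\int(W_3-S_3)\,d\mu^0\le\rho_tW_3 .$$

Markov's inequality gives $\mu^1(S_3\ge h)\le2\rho_t$ if $h\ge W_3/2$, and $\mu^0(S_3<h)\le2\rho_t$ if $h<W_3/2$. In every case, $\alpha(G)+\beta(G)\le1+2\rho_t+\tau=1+\gamma_t$.

*Step 3.* We show that $(B_t)$ implies $(A_{t+1})$ for $t<d$. Suppose that $T_{t+1}$ is formed by OR followed by AND. The other case follows by exchanging $\alpha$ and $\beta$.

Let $H\in\mathcal G_t$ be a function of the variables after the OR operation. By $(B_t)$, $\beta(H_j)\le\exp(\gamma_t-\alpha(H_j))$. Then (7) gives $\beta(H)\le\exp\big(m(\gamma_t-\alpha(H))\big)$. Consequently,

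$$\beta(H)>\delta\quad\text{implies}\quad\alpha(H)\le\gamma_t+\tau\le\rho_{t+1}<1/e. \tag{8}$$

Now let $G\in\mathcal G_t$ be a function of the variables of $T_{t+1}$. Let $G_1,\dots,G_m$ be its restrictions for the AND operation, and let $r$ of them have $\beta(G_j)>\delta$. Use (8) and the exchanged form of (7).

- If $r=0$, then $\beta(G)\le\delta$.
- If $r>\tau m$, then $\alpha(G)\le e^{-r}\le\delta$.
- If $1\le r\le\tau m$, then $\alpha(G)\le\rho_{t+1}$ and $\beta(G)\le\tau+\delta\le\rho_{t+1}$.

This proves $(A_{t+1})$, and hence $(B_d)$ by induction.

*Step 4.* Put $\mu=(\mu^0+\mu^1)/2$ for the formula $T_d$. Let $g$ be a $k$-layer excitatory network of width at most $N$. Its weighted sums form a scheme of depth $d=k-1$. On the cube, the indicator $G_y$ of $\{g\ge y\}$ therefore belongs to $\mathcal G_d$ for every $y$. By $(B_d)$,

$$\int|T_d-g|\,d\mu\ge\int_0^1\mu(G_y\ne T_d)\,dy\ge1-\frac{1+\gamma_d}2\ge\frac12-\frac\eta2 .$$

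Finally, replace each gate of the merged formula $T_d$ by a unit $\phi\big(\lambda(\sum_iz_i-\theta)\big)$. Take $\theta=1/2$ for an OR gate, and the number of its inputs minus $1/2$ for an AND gate. This gives a $(k+1)$-layer excitatory network $f$ with fewer than $n$ non-input units.

By induction on the levels, $f\to T_d$ on $\{0,1\}^n$ as $\lambda\to\infty$. Choose $\lambda$ so that $|f-T_d|\le\eta/2$ there. The theorem follows with $c=\tau/2$. q.e.d.

## 10. PATTERN RECOGNITION AND THE ROLE OF INHIBITION

If the output unit is a threshold unit, the error in Theorem 2(a) is the rate of misclassification. There are thus recognition problems with three features that a narrow excitatory network solves perfectly, while every excitatory network with one layer fewer and a prescribed, arbitrarily large width performs almost at chance. No learning rule can remove this difference, even one that adapts the output functions, as long as the network stays excitatory.

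Remark 2 shows that seven inhibitory connections remove it at all depths $k\ge4$. In this model, with freely chosen output functions, a small amount of inhibition can replace any number of layers, whereas no fixed width can replace even one.

## 11. SUMMARY

We proved that excitatory networks with arbitrary increasing output functions form a strict hierarchy in the number of layers. With two inputs, removing one layer can make exact realization impossible. With three inputs, it can raise the cost of approximate realization from a constant to more than any prescribed nonincreasing function of the error. The latter gap also holds for a residual set of sigmoid functions, and for networks with weights of both signs under interval certification. For every sigmoid function with limits 0 and 1, we obtained a gap exponential in a power of the number of inputs.

These results answer Funahashi's question about cost for excitatory networks. They give no lower bound for ordinary, uncertified approximation with weights of both signs. They also do not determine the gain from one layer for logistic units when the number of inputs is fixed.

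## REFERENCES

Baader, M., Mirman, M., & Vechev, M. (2020). Universal approximation with certified networks. *International Conference on Learning Representations*.

Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., & Yehudayoff, A. (2025). On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, **2**, 303–314.

Daniels, H., & Velikova, M. (2010). Monotone and partially monotone neural networks. *IEEE Transactions on Neural Networks*, **21**, 906–917.

Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. *Conference on Learning Theory*, 907–940.

Funahashi, K. (1989). On the approximate realization of continuous mappings by neural networks. *Neural Networks*, **2**, 183–192.

Håstad, J., & Goldmann, M. (1991). On the power of small-depth threshold circuits. *Computational Complexity*, **1**, 113–129.

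Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, **2**, 359–366.

Hrubeš, P., & Pudlák, P. (2018). A note on monotone real circuits. *Information Processing Letters*, **131**, 15–19.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, **114**, 953–956.

Krasnov, M., Bertalanič, B., & Fortuna, C. (2026). Monotonic Kolmogorov–Arnold networks: A theoretical and empirical study of monotonicity as an inductive bias. arXiv:2606.17886.

Maiorov, V., & Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing*, **25**, 81–91.

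Mikulincer, D., & Reichman, D. (2022). Size and depth of monotone neural networks: Interpolation and approximation. *Advances in Neural Information Processing Systems*, **35**.

Rosenbloom, A. (1997). Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, **61**, 161–164.

Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

Sill, J. (1998). Monotonic networks. *Advances in Neural Information Processing Systems*, **10**.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*, 1517–1539.

Yao, A. C. (1989). Circuits and local computation. *21st ACM Symposium on Theory of Computing*, 186–196.

## APPENDIX (PROOF OF THE BOUND FOR TWO INPUTS IN REMARK 1)

*Proof.* Let $f:I^2\to I$ be continuous and increasing, and let $\epsilon=1/M$ for a positive integer $M$. For $x\in I$ and $y\in\mathbf R$, put $h(x,y)=f(x,\bar y)+\epsilon y$, where $\bar y$ is the point of $I$ nearest to $y$.

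The function $h$ is continuous, increasing in $x$, and increases in $y$ at rate at least $\epsilon$. So for $i=0,\dots,M$, the equation $h(x,g_i(x))=i\epsilon$ defines a continuous nonincreasing function $g_i$ on $I$.

On $I^2$, the monotone sum $y-g_i(x)$ is at most 0 where $h\le i\epsilon$. By compactness, there is $\rho>0$ such that, for every $i$, it is at least $\rho$ where $h\ge(i+1)\epsilon$. Let $\phi$ be a sigmoid function equal to 0 on $(-\infty,0]$ and to 1 on $[\rho,\infty)$. Since $0\le h\le(M+1)\epsilon$ on $I^2$, the function

$$\epsilon\sum_{i=0}^{M}\phi\big(y-g_i(x)\big)$$

differs from $h$ by at most $\epsilon$, and hence from $f$ by at most $2\epsilon$. It is realized by a four-layer excitatory network with at most $2M+3$ hidden units. q.e.d.
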